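\documentclass[twocolumn,amsmath,amssymb]{revtex4}

\begin{document}

\title{Constant-Regret Reinforcement Learning by a Volume-Conserving Network with a Known Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Tug-of-war (TOW) dynamics select the best slot machine with constant regret when a threshold between the two highest reward rates is known.
We show that the same mechanism works when decisions have delayed consequences.
A network of TOW bodies that exchange volume is identical to greedy Q-learning with shifted rewards, a constant step size, and no discounting.
Given a threshold between the best and second-best average rewards and a sufficiently small step size, we prove that the network locks onto optimal behavior in every finite communicating Markov decision process with bounded rewards.
Its expected regret is bounded uniformly in time by an explicit expression.
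Our step-size condition is sharp in the worst case up to an absolute factor: beyond it, the regret can grow linearly for a superpolynomial time.
\end{abstract}

\maketitle

A conservation law does bookkeeping at no computational cost.
Whatever leaves one part of a body arrives in another, and no processor has to record the transfer.
This is attractive for decision-making devices, because keeping counts, estimating probabilities, and planning are all difficult to build into a material.
The mechanism is understood when each choice is rewarded immediately.
Most tasks are harder, since a choice also determines which choices come next, and a poor immediate reward may be the only route to a good one.
In this Letter, we prove that local exchanges of volume, together with one known threshold, are enough to solve such tasks with constant regret.

Imagine a casino with $S$ rooms, each containing between one and $A$ slot machines.
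At time $t=0,1,\ldots$ the player is in room $s_t$ and plays one of its machines, $x_t$.
The machine draws a reward $r_t\in[0,1]$ and the next room $s_{t+1}$ from a fixed, unknown joint distribution.
This is a Markov decision process (MDP), and $S=1$ is the multi-armed bandit problem.
We assume that it is \emph{communicating}: with suitable play, any room can be reached from any other in expected time at most $D$, where $D\ge1$.
If $\rho^*$ is the best long-run average reward, the regret is
\begin{equation}
R(T)=\rho^*T-E\sum_{t<T}r_t .
\end{equation}

Without prior information, a uniformly good player has regret of order at least $\log T$, even in one room~\cite{lai}.
Knowing a separating threshold or the best mean makes constant regret possible there~\cite{bpr,gms}.
For MDPs, the closest result is that of Hajiabolhassan and Ortner~\cite{ho}.
They obtained constant regret relative to a known satisfaction level, using algorithms that estimate the transition probabilities and plan.

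The standard method that needs no such model is Q-learning, whose classical convergence theorem requires decreasing step sizes and infinitely many plays of every machine~\cite{watkins}.
Greedy versions have been analyzed in deterministic domains~\cite{koenig} and with very large initial values~\cite{evendar}.
Efficient variants add delayed updates or exploration bonuses~\cite{strehl,wei}.
For discounted Q-learning with randomized exploration and no threshold, a regret of order nearly $T^{9/10}$ was recently proved~\cite{singh}.

Tug-of-war (TOW) dynamics originated as a model of an amoeba~\cite{kah}.
Kim, Aono, and Nameda reduced them to a rigid bar that moves by $+1$ after a reward and by $-\omega$ otherwise~\cite{kan}.
They argued, through a Gaussian approximation, that the regret for two machines is constant when $\omega$ is set from the sum of the reward probabilities.
Tamatsukuri and Takahashi proved finite bandit regret for an equivalent satisficing rule~\cite{tt}.
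We extend the constant-regret property to communicating MDPs and determine how strongly the bodies in different rooms may be coupled.

Place a body in each room, with one terminal for each machine.
Let $Q_t(x)$ be the displacement of terminal $x$, and let $V_t(s)$ be the largest displacement in room $s$.
A machine that attains $V_t(s)$ is a \emph{leader}.
The player always plays a leader, breaking ties by any rule that does not see the future.
Only the played terminal moves:
\begin{align}
Q_{t+1}(x_t)={}&Q_t(x_t)+\eta\,(r_t-\theta)\nonumber\\
&+\eta\,[V_t(s_{t+1})-V_t(s_t)] .\label{rule}
\end{align}
Here $\theta$ is a threshold and $\eta$ is a constant step size.
We call this system the \emph{TOW network}.

In a single room the bracket vanishes.
With $\theta=\omega/(1+\omega)$, Eq.~(\ref{rule}) is then the rule of Ref.~\cite{kan} without its fluctuation, up to scale.
The weight recommended there puts $\theta$ midway between the two reward probabilities.
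In general, since $V_t(s_t)=Q_t(x_t)$, Eq.~(\ref{rule}) is exactly undiscounted Q-learning for the rewards $r_t-\theta$, or R-learning~\cite{schwartz} with its baseline frozen.
It uses no counters, bonuses, or random exploration.

To state the results, call the machines used in a recurrent class of a deterministic stationary policy a \emph{circuit}.
The \emph{gain} of a circuit is its stationary mean reward, and the largest gain is $\rho^*$.
We exclude the trivial case in which all gains are equal, and write $\rho_2$ for the largest gain below $\rho^*$.
Let $\mu$ be the smallest stationary probability of a machine in a circuit of gain $\rho^*$.

We use one standard fact about communicating MDPs~\cite{puterman,jaksch}.
Suppose that $f$ assigns to the machines numbers in an interval of length $b$, and let $\rho_f$ be its largest stationary mean over circuits.
Then some function $\psi$ on the rooms, with values in $[0,bD]$, satisfies
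\begin{equation}
\max_{x\text{ in }s}\,[f(x)+P_x\psi]=\rho_f+\psi(s).\label{bellman}
\end{equation}
Here $P_x\psi$ is the mean of $\psi$ at the next room.
Fix such a solution $h_0$ for the mean rewards $f=\bar r$, and let $H\ge\max\{1,\max h_0\}$.
For a machine $x$ in room $s$, put
\[
\Delta(x)=\rho^*+h_0(s)-\bar r(x)-P_xh_0\ge0 ,
\]
and call $x$ \emph{lossless} if $\Delta(x)=0$.
Every room has a lossless machine.
Averaging $\Delta$ over a circuit shows that its gain is $\rho^*$ exactly when all its machines are lossless.
Also,
\begin{equation}
R(T)=E\sum_{t<T}\Delta(x_t)+E[h_0(s_T)-h_0(s_0)].\label{regret}
\end{equation}
The \emph{locking time} $\tau$ is the first time from which only lossless machines are played and no leader ever changes.

\medskip\noindent{\bf Theorem 1.}
{\it Suppose that $\rho_2<\theta<\rho^*$, and put
\[
\epsilon=\rho^*-\theta,\quad \zeta=\min\{\epsilon,\theta-\rho_2\},\quad \Lambda=\frac{SAD}{\mu\eta}.
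\]
Let the initial displacements lie in $[-H,0]$, and let
\begin{equation}
0<\eta\le\frac{\zeta}{4},\qquad \eta\ln\Lambda\le\frac{1}{256}\,\frac{\epsilon^2}{H}.\label{step}
\end{equation}
Then, for every integer $T\ge0$,
\begin{equation}
\Pr(\tau>T)\le4e^{-T/T_*},\qquad R(T)\le10\,\epsilon T_*,\label{main}
\end{equation}
where
\begin{gather*}
G=D\Bigl(1+\frac{2\epsilon}{\mu}\Bigr),\qquad T_0=\frac{S}{\zeta}\Bigl(\frac{4A\epsilon}{\mu\eta}+G\Bigr),\\
T_*=100\Bigl(\frac{H}{\epsilon}+S\Bigr)T_0+\frac{64G^2}{\zeta^2}.
\end{gather*}}

The scale $T_*$ is polynomial in $S$, $A$, $D$, $H$, $1/\mu$, $1/\zeta$, and $1/\eta$.
For the midpoint threshold, the term of the regret bound that dominates as $\eta\to0$ is of order $(H+S\epsilon)SA/(\mu\eta)$.
In one room the step size merely fixes a unit of length.
In a network it does more, and the second condition in Eq.~(\ref{step}) has the right form.

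\medskip\noindent{\bf Theorem 2.}
{\it There is an absolute constant $C$ with the following property.
For every even $H\ge2$ and all sufficiently small $\eta$ (depending on $H$), there are an MDP, a threshold, and an initial condition that satisfy the assumptions of Theorem~1 with $1/256$ replaced by $C$, and for which
\[
R(T)\ge\epsilon T/4\quad\text{whenever}\quad \eta^{-4}\le T\le\exp(\eta^{-1/4}).
\]
In these examples $A=2$, $\zeta=\epsilon\ge\sqrt\eta$, and $\Lambda\le\eta^{-14}$, so $T_*$ is polynomial in $1/\eta$.}
\medskip

To see why the network succeeds, let us begin with what it conserves.
Regard each terminal as a vessel of cross-section $1/\eta$.
The played vessel receives $r_t-\theta$ from outside, and it receives $V_t(s_{t+1})$, which the next vessel gives up.
Transfers of this kind go back to the bucket brigade and to economies of learning agents~\cite{holland,baum}.
The total volume, corrected for the pending transfer, is
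\[
\mathcal V_t=\frac1\eta\sum_xQ_t(x)-V_t(s_t).
\]
From Eq.~(\ref{rule}),
\begin{equation}
\mathcal V_{t+1}-\mathcal V_t=r_t-\theta+V_t(s_{t+1})-V_{t+1}(s_{t+1}).\label{cons}
\end{equation}
The last difference is zero when the player changes rooms, and has magnitude at most $\eta$ otherwise.

The proof of Theorem~1 has three parts.
Lossless machines keep the displacements from sinking, apart from rare slips.
By Eq.~(\ref{cons}), the player must then earn nearly $\theta$ per step, which requires frequent use of optimal circuits.
Such use lifts some lossless terminals above all their competitors.

We first control the noise.
Set $d=\epsilon/8$ and $\lambda=\epsilon/(4H)$, and define
\[
h(s)=-\lambda^{-1}\ln[1-\lambda h_0(s)].
\]
Since $\lambda h_0\le1/4$, we have $0\le h\le2h_0$.
When a lossless machine in room $s$ returns $(r,s')$, put
\[
\xi=r-\theta-4d+h(s')-h(s),
\]
so that $|\xi|\le3H$.

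\medskip\noindent{\bf Lemma 1.}
{\it For every lossless machine, $E e^{-\lambda\xi}\le1$.}

\smallskip\noindent{\it Proof.}
Let $z=r-\theta-4d\in[-1,1]$.
From $e^{-\lambda z}\le1-\lambda z+\lambda^2$ we get
\[
e^{-\lambda z}[1-\lambda h_0(s')]\le1-\lambda[z+h_0(s')]+2\lambda^2H .
\]
Losslessness gives $E[z+h_0(s')]=h_0(s)+\epsilon/2$.
The right side therefore has mean $1-\lambda h_0(s)$.
Dividing by this number proves the claim. $\square$
\medskip

For the analysis only, attach to each lossless machine a variable $Z(x)$, initially zero.
When $x$ is played, update it by
\[
Z(x)\leftarrow\min\{0,(1-\eta)Z(x)+\eta\xi\}.
\]
If the result is below $-d$, we record a \emph{slip} and reset every $Z$ to zero.
Thus $-d\le Z\le0$ between steps.
Equation~(\ref{step}) implies $\Lambda\ge256$ and $3H\eta\le d$, so $Z\ge-2d$ just before a reset.
Let $J_t$ count the slips in the first $t$ steps.

\medskip\noindent{\bf Lemma 2.}
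{\it From time zero or from a reset, the conditional probability of a slip within $k$ steps is at most}
\begin{equation}
SAk^2\exp\Bigl(-\frac{\epsilon^2}{32H\eta}\Bigr).\label{slip}
\end{equation}
{\it Moreover, $\Pr(J_T\ge j)\le2^{-j}$ whenever $j\ge2T/\Lambda^3$.}

\smallskip\noindent{\it Proof.}
Generate the outcomes of each machine in advance as an independent sequence.
After a reset, the unused outcomes $\xi_1,\xi_2,\ldots$ of a machine are independent of the past.
A slip within $k$ steps requires
\[
\sum_{l=i}^{i'}(1-\eta)^{i'-l}\xi_l<-d/\eta
\]
for some lossless machine and some $1\le i\le i'\le k$.
Lemma~1 and Jensen's inequality give $Ee^{-\lambda c\xi}\le1$ for $0\le c\le1$.
By Markov's inequality, each of these events has probability at most $e^{-\lambda d/\eta}$.
This proves Eq.~(\ref{slip}).

By Eq.~(\ref{step}), the exponential is at most $\Lambda^{-8}$.
Each waiting time for a slip is therefore at most $\Lambda^3$ with conditional probability at most $1/\Lambda\le1/16$.
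We may take $j$ to be an integer.
If $J_T\ge j\ge2T/\Lambda^3$, at least half of the first $j$ waiting times are this short.
The probability of that is at most $2^j16^{-j/2}=2^{-j}$. $\square$
\medskip

For a lossless machine $x$ in room $s$, write
\[
W(x)=Q(x)-h(s)-Z(x).
\]
When $x$ is played and leads to $s'$, its new value before any reset satisfies
\begin{equation}
W'(x)\ge(1-\eta)W(x)+\eta[4d+V(s')-h(s')].\label{lift}
\end{equation}
The noise has disappeared, leaving an upward push of $4d$.

We measure the effect of this push with integer levels $\ell(s)$, initially zero.
The counting is similar in spirit to the analysis of delayed Q-learning~\cite{strehl}, but the levels here are not part of the algorithm.
A \emph{successor} of a machine is a room to which it leads with positive probability.
A lossless machine in room $s$ is \emph{uphill} if all its successors have level at least $\ell(s)$.
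Each room also has a \emph{witness} $w(s)$, initially any of its lossless machines.

Suppose that a machine in room $s$ has been played $\lceil1/\eta\rceil$ times while uphill at the current value of $\ell(s)$.
At the end of that step we \emph{promote} the room: its level rises by one, and that machine becomes its witness.
Levels never fall, so an uphill machine stays uphill until its own room is promoted.
Put
\[
u(s)=d\,[\ell(s)-2J]-3H ,
\]
where $J$ is the current number of slips.

\medskip\noindent{\bf Lemma 3.}
{\it At all times and in every room, $W(w(s))\ge u(s)$, and each successor $s'$ of $w(s)$ has $\ell(s')\ge\ell(s)-1$.}

\smallskip\noindent{\it Proof.}
The second assertion holds initially and whenever a witness is appointed.
Promotions of other rooms preserve it.

The first holds initially because $Q\ge-H$ and $h\le2H$.
Suppose that it has held so far.
Then $V(s)-h(s)\ge u(s)-d$ in every room.
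Let a lossless machine $x$ in room $s$ be played, and put $y=W(x)-u(s)$.
Since $x$ is a leader and $Z\le0$, we have $y\ge-d$.
By Eq.~(\ref{lift}), the new value satisfies
\[
y'\ge(1-\eta)y+\eta d\,[3+\ell(s')-\ell(s)].
\]
A slip lowers every $W$ by at most $2d$ and every $u$ by exactly $2d$, so it reduces none of the differences $W-u$.

For a witness the bracket is at least $2$, which preserves $y\ge0$.
For an uphill machine it is at least $3$.
After $\lceil1/\eta\rceil$ uphill plays we therefore have $y\ge3d-4d/e>d$.
This covers the increase of $u(s)$ at the promotion. $\square$
\medskip

In particular,
\begin{equation}
Q(w(s))\ge d\,[\ell(s)-2J-1]-3H.\label{floor}
\end{equation}
A played terminal ends its step no lower than $\min_sV_t(s)-\eta$.
Hence all displacements at time $T$ are at least $-4H-2dJ_T$.
The volume $\mathcal V_t$ is a linear combination of displacements with coefficients in $[0,1/\eta]$, so
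\[
\mathcal V_0\le0,\qquad \mathcal V_T\ge-\frac{SA}{\eta}(4H+2dJ_T).
\]
Summing Eq.~(\ref{cons}) and using $\zeta T_0\ge4SA\epsilon/\eta$, we obtain on every sample path
\begin{equation}
\sum_{t<T}(r_t-\theta)\ge-\zeta T_0\Bigl(\frac H\epsilon+J_T\Bigr)-\eta T.\label{lower}
\end{equation}

Next we show that one sufficiently high room traps the player.
Call the network \emph{settled} at time $t$ if
\[
\max_s\ell_t(s)\ge2J_t+3H/d+S+3 .
\]

\noindent{\bf Lemma 4.}
{\it If the network is settled at time $t$, then $s_t$ lies in a set $\Gamma$ of rooms whose leaders are unique, are lossless, and have all their successors in $\Gamma$.
Step $t$ changes no leader.}

\smallskip\noindent{\it Proof.}
A room never has two positive displacements, because none is positive initially and only leaders move.
A machine with positive displacement is thus the unique leader of its room.

Let $s$ have the highest level at time $t$, and let $t'\le t$ be the time just after its last promotion.
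Let $\Gamma$ consist of the rooms reachable from $s$ through the witnesses of time $t'$.
It contains $s_{t'}$.
Each of its rooms is reachable in at most $S-1$ transitions.
By Lemma~3, each has level at least $2J_t+3H/d+4$ from time $t'$ onward.

Equation~(\ref{floor}) now shows that the witnesses in $\Gamma$ have positive displacement at all times from $t'$ to $t+1$.
They are therefore the only machines played in $\Gamma$ during this period.
A witness can be replaced only by a played machine, so they do not change, and the player cannot leave $\Gamma$. $\square$
\medskip

It remains to show that the levels must rise.
Consider an imaginary casino that charges a fee of $2\epsilon/\mu$ for each play of a currently uphill machine.
Every circuit of gain $\rho^*$ contains an uphill machine, namely the one in its room of lowest level.
After fees, such a circuit has gain at most $\rho^*-2\epsilon\le\theta-\zeta$.
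Every other circuit already has gain at most $\theta-\zeta$.
By Eq.~(\ref{bellman}), some $\psi_t$ with values in $[0,G]$ satisfies
\[
\bar r(x)+P_x\psi_t-\psi_t(s)\le\theta-\zeta+\frac{2\epsilon}{\mu}{\bf 1}\{x\text{ uphill}\}
\]
for every room $s$ and machine $x$ in it.
We choose $\psi_t$ as a function of the uphill set, so it changes only at promotions.

Let $N_T=\sum_s\ell_T(s)$ be the number of promotions.
There are at most $(2A/\eta)(N_T+S)$ uphill plays before time $T$.
The terms in $\psi_t$ telescope between promotions and contribute at most $G(N_T+1)$.
Summing along the trajectory gives
\begin{equation}
\sum_{t<T}(r_t-\theta)\le-\zeta T+\zeta T_0\Bigl(\frac{N_T}{S}+1\Bigr)+M_T.\label{upper}
\end{equation}
Here $M_T$ is the martingale obtained by centering $r_t+\psi_t(s_{t+1})$.
Each increment has conditional range of length at most $2G$.

If the network is unsettled at time $t$, then $N_t/S\le2J_t+24H/\epsilon+S+3$.
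Comparing Eqs.~(\ref{lower}) and (\ref{upper}), and using $\eta\le\zeta/4$, we find
\[
\frac34t\le T_0\Bigl[3J_t+25\Bigl(\frac H\epsilon+S\Bigr)\Bigr]+\frac{M_t}{\zeta}.
\]
Let $T\ge T_*$ be an integer.
If the network is unsettled at some $t\in[T,2T]$, it follows that
\[
J_{2T}\ge\frac{T}{12T_0}\quad\text{or}\quad\max_{t\le2T}M_t\ge\frac{\zeta T}{4}.
\]
We have $T_0\le7\Lambda/\zeta\le7\Lambda^2/4$, so $48T_0\le\Lambda^3$.
Lemma~2 therefore bounds the probability of the first event by $2^{-T/(12T_0)}$.
The maximal Azuma--Hoeffding inequality bounds that of the second by $\exp[-\zeta^2T/(64G^2)]$.
Both are at most $e^{-T/T_*}$.
Summing over the intervals $[2^iT,2^{i+1}T]$ gives
\begin{equation}
\Pr(\text{unsettled at some }t\ge T)\le4e^{-T/T_*}.\label{tail}
\end{equation}
This bound is trivial for $T<T_*$.
With Lemma~4, it proves the first part of Eq.~(\ref{main}), and hence $E\tau\le3T_*$.

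For the regret, let $M'_t$ be the martingale obtained by centering $r_t+h_0(s_{t+1})$.
The definition of $\Delta$ gives
\[
\sum_{t<\tau}\Delta(x_t)\le\epsilon\tau-\sum_{t<\tau}(r_t-\theta)+D+M'_\tau .
\]
By Hoeffding's lemma, $\exp[2\epsilon(M'_t-\epsilon t)/G^2]$ is a supermartingale.
Its maximal inequality yields $E\sup_t(M'_t-\epsilon t)\le G^2/(2\epsilon)$.
By Lemma~2,
\[
EJ_\tau\le\sum_{j\ge1}\bigl[\Pr(\tau>jT_0)+2^{-j}\bigr]\le\frac{E\tau}{T_0}+1.
\]
No loss is incurred from time $\tau$ onward.
Equations~(\ref{regret}) and (\ref{lower}) thus give
\begin{align*}
R(T)\le{}&(2\epsilon+\eta+\zeta)E\tau+\zeta T_0\Bigl(\frac H\epsilon+1\Bigr)\\
&+2D+\frac{G^2}{2\epsilon}\ \le\ 10\,\epsilon T_* .
\end{align*}
This completes the proof of Theorem~1. $\square$

The tuning in Eq.~(\ref{step}) can be avoided by running the network in stages.
The player then needs a single number, which may be the optimal gain itself.

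\medskip\noindent{\bf Corollary.}
{\it Suppose that the player knows a number $\theta_0\in(\rho_2,\rho^*]$.
In stage $i=2,3,\ldots$, run the network for $2^i$ steps with $\theta=\theta_0-1/i$ and $\eta=i^{-6}$.
Begin the stage by setting one leader in each room to $0$ and all other terminals to $-i$.
Then $\sup_TR(T)<\infty$.}

\smallskip\noindent{\it Proof.}
For large $i$, Theorem~1 applies to stage $i$ with $H=i$ and $\epsilon\ge\zeta\ge1/i$, and $T_*$ is bounded by a polynomial in $i$.
By Eq.~(\ref{tail}), the stage ends settled except with probability $4\exp(-2^i/T_*)$.
By Eq.~(\ref{slip}), it contains a slip with probability at most $SA\,4^ie^{-i^3/32}$.

Suppose that stage $i-1$ ends settled and stage $i$ has no slip.
The leaders in the set $\Gamma$ of Lemma~4 start stage $i$ with $W\ge-2D$, and Eq.~(\ref{lift}) preserves this inequality.
Their displacements stay above $-2D-1$, which exceeds $-i$ for large $i$.
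They remain the unique leaders, so the stage uses only lossless machines.

In any case, the sum of $\Delta$ over stage $i$ is at most $(D+1)2^i$.
Multiplying by the failure probabilities gives a summable series, and Eq.~(\ref{regret}) finishes the proof. $\square$
\medskip

We now turn to Theorem~2.
A learner that avoids a noisy option after bad luck cannot correct its mistake, a phenomenon known as the hot-stove effect~\cite{denrell}.
A single TOW body escapes it because the inferior terminal keeps sinking.
We prevent this escape by connecting that terminal to a large reservoir.

Write $H=2m$, take $\theta=1/2$, and set
\[
n=\lceil\eta^{-4}\rceil,\quad q=\frac1{4m},\quad g^2=10^{-5}m\eta\ln\frac1\eta .
\]
All estimates below are for fixed $m$ and sufficiently small $\eta$.
The casino has four parts, and only the hub offers a choice.
\begin{itemize}
\item The \emph{mixer}, where the player starts, pays $1/2$ and leads to a uniformly chosen reservoir room.
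\item Two \emph{corridors}, each a path of $m$ rooms, lead to the mixer. Every room of one pays $1$, and every room of the other pays $0$.
\item Each of the $n$ \emph{reservoir} rooms pays $1/2$. It leads to each corridor entrance with probability $q$, and otherwise to the hub.
\item The \emph{hub} has two machines. The safe one pays $1/2-g$ and leads to the mixer. The risky one pays $1/2+g$ and leads to each corridor entrance with probability $q$, and otherwise to the mixer.
\end{itemize}

There are two circuits.
The mean return time to the hub is $\kappa=1+5/(2-4q)\in[7/2,6]$ under safe play and $\kappa+1/2$ under risky play.
The corridor rewards average to $1/2$.
Hence
\[
\epsilon=\frac{g}{\kappa+1/2}\in\Bigl[\frac g7,\frac g4\Bigr],\qquad\theta-\rho_2=\frac g\kappa\ge\epsilon .
\]

Give a corridor room that is $j$ steps from the mixer the \emph{offset} $+j/2$ if it pays $1$, and $-j/2$ if it pays $0$.
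Other rooms have offset zero.
Up to a constant, $h_0$ differs from the offset by $O(mg)$, so we may take $0\le h_0\le H$.
The safe machine has $\Delta=2g-\epsilon/2\ge7\epsilon$.
Each of $S$, $D$, and $1/\mu$ is $O(n)$, so $\Lambda\le\eta^{-14}$.
Consequently $\eta\ln\Lambda\le C\epsilon^2/H$ with $C=2\times10^8$.
We start every terminal at its offset minus $m$, which lies in $[-H,0]$.

Let $B_1,\ldots,B_n$ be the reservoir displacements, with mean $\bar B$.
Let $v(x)$ be $Q(x)$ minus its offset minus $\bar B$, and let $v(s)$ be the largest such value in room $s$.
Initially $v=0$.
A play of $x$ has the form
\begin{equation}
v(x)\leftarrow(1-\eta)v(x)+\eta[\nu+v(s')],\label{center}
\end{equation}
after which any change in $\bar B$ is subtracted from every $v$.
Here $\nu=0$ in the mixer and the corridors, $\nu=\chi$ in the reservoir, $\nu=-g$ for the safe machine, and $\nu=g+\chi$ for the risky machine.
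The variable $\chi$ equals $\pm m/2$ with probability $q$ each and is otherwise zero.

Put $a=\eta^{1/4}$.
Call a configuration \emph{regular} if
\begin{enumerate}
\item[(i)] any two of the $B_i$ differ by at most $a$;
\item[(ii)] $|v|\le4g$ for the mixer, corridor, and safe machines;
\item[(iii)] $v\le m$ for the risky machine.
\end{enumerate}
Let $\sigma$ be the first irregular time.
A \emph{round} runs from one visit to the mixer to the next, and a \emph{block} consists of $L=\lceil\eta^{-3}\rceil$ rounds.
Before $\sigma$, each round moves one $B_i$ by at most $2m\eta$.
The total variation of $\bar B$ within a block is therefore at most $p=4m\eta^2=o(g)$.

We require four properties throughout the first $\lceil\exp(\eta^{-1/4})\rceil$ blocks.
Each fails in a given block with probability at most $\exp(-c\eta^{-1/2})$, where $c>0$ depends only on $m$.
Thus they all hold with probability tending to one.

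First, each block contains at least $L/3$ visits to the hub, at least $1/\eta$ passages through each corridor, and at most $5L$ steps.
Whatever the player does, a round visits the hub with conditional probability at least $1/2$.
It visits each corridor with probability at least $q$, and some corridor with probability at most $1/m$.
The Azuma--Hoeffding inequality gives the claim.

Second, condition (i) holds up to and including time $\sigma$.
For $X=B_i-B_{i'}$, the increment $\delta X$ in a round that starts before $\sigma$ satisfies, conditionally on the past,
\[
E\,\delta X=-\frac{\eta X}{n},\qquad E(\delta X)^2\le\frac{8m^2\eta^2}{n},
\]
and $|\delta X|\le2m\eta$.
With $\alpha=a/(16m^2\eta)$, the inequality $e^z\le1+z+z^2$ for $|z|\le1$ makes $e^{\alpha X}$ a supermartingale while $X\ge a/2$.
This is the usual drift argument~\cite{hajek}.
Each excursion above $a/2$ starts below $3a/4$, so it exceeds $a$ with probability at most $e^{-\alpha a/4}$.
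We sum over starting rounds and pairs $i,i'$.

Third, the mixer's inputs in Eq.~(\ref{center}), summed with the weights $\eta(1-\eta)^j$, stay in $[-g,g]$ up to time $\sigma$.
These inputs are $B_i-\bar B$ with $i$ uniform.
Before $\sigma$ they are martingale differences bounded by $a$.
The squared weights sum to at most $\eta$, so the failure probability per round is at most $2\exp[-g^2/(2a^2\eta)]$.

Fourth, the risky machine has an unlucky run available in each block.
At the start of the block, divide its unused outcomes into groups of $k=\lceil\eta^{-2}\rceil$.
Call a group \emph{fatal} if
\[
F=\eta\sum_{l=1}^k(1-\eta)^{k-l}\chi_l\le-10g .
\]
We require a fatal group among the first $\lfloor L/(12k)\rfloor$.

To bound the probability of a fatal group, change the law of its last $\lceil1/\eta\rceil$ outcomes by moving mass $20g/m$ from $+m/2$ to $-m/2$.
Under the new law, $EF\le-12g$ and ${\rm Var}\,F\le m\eta/8=o(g^2)$.
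The group is then fatal with probability at least $1/2$.
Bounding relative entropy by the chi-square divergence for each outcome, the relative entropy $I$ of the new law with respect to the old satisfies
\[
I\le\Bigl\lceil\frac1\eta\Bigr\rceil\frac{2(20g/m)^2}{q}\le\frac{6400g^2}{m\eta}.
\]
The data-processing inequality shows that the original probability is at least
\[
\tfrac14e^{-2I}\ge\tfrac14\eta^{0.128}\ge\eta^{1/4}.
\]
There are of order $1/\eta$ independent groups, which gives the fourth property.

Assume all four properties.
Once a fatal group has been played, Eq.~(\ref{center}) shows that the risky machine has
\[
v\le(1-\eta)^km-10g+5g+p<-4g
\]
for the rest of that block, up to time $\sigma$.
By (ii), it is not played again in that period.
Every block completed by time $\sigma$ therefore contains at least $L/3-L/12=L/4$ safe plays.

We now check that the configuration at time $\sigma$ would be regular if $\sigma$ fell within these blocks.
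Condition (i) is the second property.
Each machine in (ii) is played at least $1/\eta$ times per completed block.
The past changes of $\bar B$ therefore contribute at most $p(2+\sum_{j\ge1}e^{-j})\le3p$ to its value of $|v|$.
So $|v|\le g+3p$ at the mixer, $|v|\le g+3(m+1)p$ along the corridors, and $|v|\le2g+6p$ for the safe machine.
This gives (ii).

The risky machine had $v\le4g$ at the most recent safe play, or at time zero, and that time lies in the current or the previous block.
Its inputs since then are at most $m/2+5g$.
Hence $v\le m/2+5g+2p\le m$, which gives (iii).

Thus $\sigma$ lies beyond all these blocks, and each has at least $L/4$ safe plays in at most $5L$ steps.
For $\eta^{-4}\le T\le\exp(\eta^{-1/4})$, Eq.~(\ref{regret}) gives
\[
R(T)\ge[1-o(1)]\,\frac{7\epsilon L}{4}\Bigl\lfloor\frac{T}{5L}\Bigr\rfloor-H\ge\frac{\epsilon T}{4}.
\]
This proves Theorem~2. $\square$

These results have limits.
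Some prior information is unavoidable for constant regret~\cite{lai}, and the interval $(\rho_2,\rho^*)$ can be narrow in a large MDP.
We do not claim that the regret bound is optimal in $\epsilon$ or $\mu$.
Theorem~2 concerns the worst case over MDPs and admissible initial displacements, and particular problems may tolerate much larger steps.

In this Letter, we have shown that the constant regret of a tug-of-war body extends to finite communicating MDPs when a separating threshold is known and the step size is small enough.
The network needs neither a model nor added fluctuations, and its step size never has to decrease.
Conservation of volume turns a lower bound on the displacements into a lower bound on the rewards, and the resulting use of optimal machines ends exploration.
In the worst case, polynomial locking time holds up to a step size of order $\epsilon^2/(H\ln\Lambda)$ and fails at a constant multiple of it.
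For a physical implementation, this specifies how wide each vessel must be relative to a single reward.

\begin{thebibliography}{99}
\bibitem{lai} T. L. Lai and H. Robbins, Adv. Appl. Math. {\bf 6}, 4 (1985).
\bibitem{bpr} S. Bubeck, V. Perchet, and P. Rigollet, ``Bounded regret in stochastic multi-armed bandits,'' arXiv:1302.1611.
\bibitem{gms} A. Garivier, P. M\'enard, and G. Stoltz, Math. Oper. Res. {\bf 44}, 377 (2019).
\bibitem{ho} H. Hajiabolhassan and R. Ortner, ``Online regret bounds for satisficing in Markov decision processes,'' Math. Oper. Res. (2025).
\bibitem{watkins} C. J. C. H. Watkins and P. Dayan, Mach. Learn. {\bf 8}, 279 (1992).
\bibitem{koenig} S. Koenig and R. G. Simmons, Mach. Learn. {\bf 22}, 227 (1996).
\bibitem{evendar} E. Even-Dar and Y. Mansour, ``Convergence of optimistic and incremental Q-learning,'' NIPS (2001).
\bibitem{strehl} A. L. Strehl, L. Li, E. Wiewiora, J. Langford, and M. L. Littman, ``PAC model-free reinforcement learning,'' ICML (2006).
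\bibitem{wei} C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo, H. Sharma, and R. Jain, arXiv:1910.07072.
\bibitem{singh} R. Singh, S. Chandak, E. Moulines, V. S. Borkar, and N. Bambos, arXiv:2602.16274.
\bibitem{kah} S.-J. Kim, M. Aono, and M. Hara, BioSystems {\bf 101}, 29 (2010).
\bibitem{kan} S.-J. Kim, M. Aono, and E. Nameda, ``Efficient decision-making by volume-conserving physical object,'' arXiv preprint (2014); New J. Phys. {\bf 17}, 083023 (2015).
\bibitem{tt} A. Tamatsukuri and T. Takahashi, BioSystems {\bf 180}, 46 (2019).
\bibitem{schwartz} A. Schwartz, ``A reinforcement learning method for maximizing undiscounted rewards,'' ICML (1993).
\bibitem{puterman} M. L. Puterman, {\it Markov Decision Processes} (Wiley, 1994), Chaps. 8 and 9.
\bibitem{jaksch} T. Jaksch, R. Ortner, and P. Auer, J. Mach. Learn. Res. {\bf 11}, 1563 (2010).
\bibitem{holland} J. H. Holland, ``Properties of the bucket brigade,'' Proc. 1st Int. Conf. on Genetic Algorithms (1985).
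\bibitem{baum} E. B. Baum, Mach. Learn. {\bf 35}, 155 (1999).
\bibitem{denrell} J. Denrell and J. G. March, Organ. Sci. {\bf 12}, 523 (2001).
\bibitem{hajek} B. Hajek, Adv. Appl. Probab. {\bf 14}, 502 (1982).
\end{thebibliography}

\end{document}
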